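\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\xihat}{\hat{\xi}}

\begin{document}

\title{The Exact Distribution of the Equal-Weight Elemental Estimator for the Generalized Pareto Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McRobie's predictor for extreme extremes blends a heavy-tailed and a bounded-tail predictor, using weights set by the equal-weight ``elemental'' estimator $\xihat$ of the tail parameter $\xi$. We find the exact distribution of $\xihat$ for an independent sample of any size $N\geq 3$ from the three-parameter Generalized Pareto Distribution (GPD). For every real $\xi$ it is that of $\xi S+W$, where $S>0$ and $W$ are independent, explicit and free of all three parameters. This gives all cumulants in closed form, exact confidence limits for $\xi$, and a normal approximation whose error is $O(N^{-1/2})$ uniformly in $\xi$.

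For a suitably weighted estimator, the same decomposition holds for GPD generalised order statistics with any known positive rates. These include trimmed samples, progressively censored samples and record values. The main derivation is the evaluation of a Selberg-type integral in which the power of the discriminant is replaced by Dyson's product with unequal exponents.
\end{abstract}

\section{Introduction}

Any prediction far beyond the span of a data set depends strongly on what the data is taken to say about the tail parameter $\xi$. When only a handful of extremes is available, asymptotic theory is a doubtful guide to this, and one would like a statistic whose distribution is known exactly. For a strict Pareto tail there is one, since the estimator of \citet{hill} is distributed as $\xi$ times a gamma variable. However, this requires $\xi>0$ and a known origin. If location and scale are both unknown, the sampling density of the normalised data is a Lauricella function, with one expression for heavy tails and another for bounded tails \citep{mcrobiePM}.

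\citet{mcrobiePM} dealt with that complexity by working in the two limits $\xi\to\pm\infty$. He constructed a predictor for each limit and interpolated between them, with weights
\begin{equation}
f_1=\frac{e^{\xihat}}{1+e^{\xihat}}, \qquad f_2=1-f_1 \label{weights}
\end{equation}
on the heavy-tailed and bounded-tail predictors respectively. Here $\xihat$ is the plain average of the elemental estimators of \citet{mcrobieGPD}. Each elemental was proved there to be unbiased, and the variances of their combinations were explored by simulation.

This paper asks how $\xihat$ itself behaves between the two limits. The answer is that its distribution at any finite $\xi$ is exactly the convolution of two others: the limiting distribution of $\xihat/\xi$, scaled by $\xi$, and the distribution of $\xihat$ for exponential data. The result is a counterpart of the gamma law for Hill's estimator which needs no knowledge of the origin or of the sign of $\xi$. The choice of equal weights matters. We show that the ``linearly-rising'' combination favoured in \citet{mcrobieGPD} has no such decomposition when $N\geq4$.

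The starting point is that the equal-weight average is the logarithm of a normalised discriminant. For a complete sample its transform is therefore a case of the integral of \citet{selberg}. The use of that integral to find exact distributions of discriminants goes back to \citet{lurichards}, who treated normal, gamma and beta samples. For censored or record data a different integral is needed, with a separate exponent for each data point. We evaluate it by modifying the double-integration argument of \citet{anderson}. We have not found this evaluation in the literature on Selberg integrals, for which see \citet{forrester}.

Two other lines of work are close. \citet{oorschot} build U-statistics from the three-point elemental and obtain their asymptotic normality. \citet{arendarczyk} obtain tests and confidence intervals for the GPD shape from the Greenwood statistic, which is stochastically monotone in the shape and whose quantiles are computed numerically. The confidence limits given here come instead from an explicit finite-sample distribution.

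The results are stated in the main text and the derivations are given in three Appendices.

\section{The Estimator as a Function of the Normalised Data}

Let $X_1<\dots<X_N$, with $N\geq3$, be an ordered independent sample from
\begin{equation}
F(x)=1-\Bigl(1+\xi\,\frac{x-\mu}{\sigma}\Bigr)^{-1/\xi}.
\end{equation}
Here and below, expressions at $\xi=0$ are defined by continuity. Write
\[
n=N-1,\qquad K=\tfrac12 n(n-1),
\]
and let $Y_j=X_{N+1-j}-X_1$ be the excesses over the minimum. These are numbered from the top, so that $Y_1>\dots>Y_n>Y_N=0$. There are $K$ elemental estimators,
\begin{equation}
\xihat_{IJ}=(J-1)\log(Y_I-Y_{J-1})-(J-1-I)\log(Y_I-Y_J)-I\log(Y_{I+1}-Y_J), \label{elemental}
\end{equation}
one for each pair with $I\geq1$ and $I+2\leq J\leq N$, and $\xihat$ is their average.

In the sum of all the elementals, $\log(Y_i-Y_j)$ receives the coefficient $j$ from $\xihat_{i,j+1}$, the coefficient $-(j-1-i)$ from $\xihat_{ij}$, and the coefficient $-(i-1)$ from $\xihat_{i-1,j}$. For $j<N$ these add to $2$. For $j=N$ the first is absent and the total is $-(n-1)$. Hence
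\begin{equation}
\xihat=\frac1K\sum_{1\leq i<j\leq n}\log\frac{(Y_i-Y_j)^2}{Y_iY_j}
=\frac1K\log\frac{\prod_{1\leq i<j\leq n}(t_j-t_i)^2}{(t_1\cdots t_n)^{n-1}}, \label{disc}
\end{equation}
where $t_j=(X_{j+1}-X_1)/(X_N-X_1)$ is the normalised data of \citet{mcrobiePM}, with $t_n=1$.

By the representation of exponential order statistics due to \citet{renyi}, the excesses are, up to a common positive factor,
\begin{equation}
Y_j=\frac{e^{\xi G_j}-1}{\xi},\qquad G_j=\frac{E_j}{r_j}+\dots+\frac{E_n}{r_n},\qquad G_N=0, \label{model}
\end{equation}
with rates $r_j=j$. Throughout, $E_1,E_2,\dots$ denote independent standard exponential variables. The common factor cancels from every statistic that we consider.

\section{The Heavy-Tailed and Bounded-Tail Limits}

Hold the $E_j$ in Eqn.~\ref{model} fixed. For $i<j$, the ratio $\xi^{-1}\log(Y_i-Y_j)$ tends to $G_i$ as $\xi\to\infty$ and to $G_j$ as $\xi\to-\infty$. Substitution in Eqn.~\ref{elemental} gives
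\begin{equation}
\xihat_{IJ}/\xi\to E_I \quad(\xi\to\infty),\qquad\qquad \xihat_{IJ}/\xi\to E_{J-1}\quad(\xi\to-\infty).
\end{equation}
A weighted sum of elementals, divided by $\xi$, thus tends to a weighted sum of exponentials. The coefficients are the row sums of the weights in the heavy-tailed limit, and the column sums in the bounded-tail limit.

In general the two limiting distributions differ. For the linearly-rising weights $N+1-J$, the largest row sum is $(N-1)(N-2)/2$. The column sums $(J-2)(N+1-J)$ are at most $(N-1)^2/4$, which is smaller when $N\geq4$, so the two limits have different exponential tails. That estimator therefore cannot be distributed as $\xi S+W$ for all $\xi$, whatever the parameter-free pair $(S,W)$.

For equal weights, the row sums and the column sums both run through $1,\dots,n-1$. In both limits $\xihat/\xi$ then converges in distribution to
\begin{equation}
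S=\frac1K\sum_{k=1}^{n-1}kE_k . \label{S}
\end{equation}
The problem is to find what happens in between.

\section{The Distribution across All Shape Parameters}

Let $L_k$ be standard logistic variables and let $B_k$ have the $\mathrm{Beta}(k/n,\,1-k/n)$ distribution, all independent of each other and of $S$. Define
\begin{equation}
W=\frac1K\Bigl(n\log n+\sum_{k=1}^{n-1}\bigl(kL_k+\log B_k\bigr)\Bigr). \label{W}
\end{equation}

\begin{theorem}\label{thm:sample}
For an independent GPD sample of size $N\geq3$, and for all real $\mu$ and $\xi$ and all $\sigma>0$,
\begin{equation}
\xihat\eqd \xi S+W. \label{main}
\end{equation}
Equivalently, for $\gamma$ in a neighbourhood of zero,
\begin{equation}
\E\, e^{\gamma K\xihat}=\frac{\Gamma(1+n\gamma)}{\Gamma(1+\gamma)^n}\ \prod_{k=1}^{n-1}\frac{\pi k\gamma}{\sin \pi k\gamma}\cdot\frac{1}{1-k\gamma\xi}. \label{mgf1}
\end{equation}
\end{theorem}

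Eqn.~\ref{main} is an identity of distributions, and does not assert that $S$ and $W$ can be recovered from the data. Setting $\xi=0$ shows that $W$ is distributed as $\xihat$ is for exponential data. Unlike the density of the normalised data, the formula has the same form on both sides of $\xi=0$.

The mean of $\xihat$ is $\xi$, as was known. Its variance is
\begin{equation}
v_N(\xi)=\frac{6(2N-3)\,\xi^2+4\pi^2N}{9(N-1)(N-2)}, \label{var}
\end{equation}
so that $\xihat$ is consistent at every GPD. Table~\ref{vartable} gives the variance at the sample sizes used in \citet{mcrobiePM}.

\begin{table}[h!]
\caption{The exact variance of $\xihat$, from Eqn.~\ref{var}\label{vartable}}
\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
 & $N=3$ & $N=7$ & $N=15$ & $N=31$\\ \hline\hline
coefficient of $\xi^2$ & 1 & 0.2444 & 0.0989 & 0.0452\\
constant term & 6.5797 & 1.0235 & 0.3615 & 0.1563\\ \hline
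\end{tabular}
\end{table}

For $\xi>-1/2$, maximum likelihood has asymptotic variance $(1+\xi)^2/N$ \citep{smith}. The asymptotic relative efficiency of $\xihat$ is therefore
\[
\frac{9(1+\xi)^2}{4(3\xi^2+\pi^2)} .
\]
This is $0.228$ at $\xi=0$ and $0.699$ at $\xi=1$, and it reaches its maximum of $0.978$ at $\xi=\pi^2/3$. The estimator is thus nearly efficient for some very heavy tails, but it loses a good deal of information for light ones.

\section{Trimmed, Censored and Record Data}

Now let the rates $r_1,\dots,r_n$ in Eqn.~\ref{model} be any known positive numbers. The $Y_j$ are then, up to scale, the excesses of $N$ generalised order statistics \citep{kamps} from a GPD over the lowest of them. Put $q_j=r_j-r_{j-1}$, with $r_0=0$, and define
\begin{equation}
D=\sum_{1\leq i<j\leq n}\Bigl(q_i\log\frac{Y_i-Y_j}{Y_j}+q_j\log\frac{Y_i-Y_j}{Y_i}\Bigr). \label{D}
\end{equation}
The $q_j$ may be zero or negative. For a complete sample they all equal one, and $D=K\xihat$.

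Let $L_1,\dots,L_{n-1}$ again be independent standard logistic variables, independent of $S$, and set
\begin{equation}
W_k=r_{k+1}\log Z_k-q_{k+1}\log(1+Z_k),\qquad Z_k=\frac{r_{k+1}}{r_k}\,e^{L_k}. \label{Wk}
\end{equation}

\begin{theorem}\label{thm:general}
For all $n\geq2$, all positive rates $r_1,\dots,r_n$ and all real $\xi$,
\begin{equation}
\E\, e^{\gamma D}=\prod_{k=1}^{n-1}\frac{\Gamma(1+\gamma r_{k+1})\,\Gamma(1-\gamma r_k)}{\Gamma(1+\gamma q_{k+1})}\cdot\frac1{1-k\gamma\xi} \label{mgf2}
\end{equation}
for $\gamma$ in a neighbourhood of zero. Consequently
\begin{equation}
D/K\eqd \xi S+W,\qquad\text{where now}\quad W=\frac1K\sum_{k=1}^{n-1}W_k , \label{main2}
\end{equation}
and $S$ is as in Eqn.~\ref{S}. The estimator $D/K$ is unbiased for $\xi$, and for $p\geq2$ the $p$-th cumulant of $D$ is
\begin{equation}
(p-1)!\sum_{k=1}^{n-1}\Bigl[(k\xi)^p+\zeta(p)\bigl(r_k^p+(-r_{k+1})^p-(-q_{k+1})^p\bigr)\Bigr], \label{cumulants}
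\end{equation}
where $\zeta$ is the Riemann zeta function.
\end{theorem}

The sampling scheme affects only the noise $W$. The multiplier $S$ depends on nothing but the number of values observed. The following cases are included.

\begin{itemize}
\item \emph{Trimmed samples.} Suppose that only the $I$-th to $J$-th largest values are used, with $J\geq I+2$. Then $n=J-I$ and $r_k=I+k-1$. The count that led to Eqn.~\ref{disc} shows that $D/K$ is the average of those elementals which involve only these values.
\item \emph{Progressive Type-II censoring.} Here $q_j$ is one more than the number of units withdrawn when the $j$-th largest recorded value is observed.
\item \emph{Data whose maximum will be exceeded.} Condition a complete sample on the event that the next $m$ observations all exceed $X_N$. This multiplies the density by a constant times $(1-F(X_N))^m$, and gives $r_j=j+m$.
\item \emph{Successive records.} Here every $r_j=1$, so $D=\sum_{j=2}^n\log((Y_1-Y_j)/Y_j)$ and $W_k=L_k$.
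\end{itemize}

Both theorems rest on the following integral.

\begin{theorem}\label{thm:integral}
Let $n\geq1$ and $a_1,\dots,a_n>0$. Write $s_k=a_1+\dots+a_k$ and $s_0=0$. If $s_{n-1}<1$ and $b>n-1$, then
\begin{multline}
\int_{0<x_1<\dots<x_n}\ \prod_{i\neq j}\Bigl|1-\frac{x_j}{x_i}\Bigr|^{a_i}\ \prod_{j=1}^n\Bigl(\frac{x_j}{1+x_j}\Bigr)^{ba_j}\frac{dx_j}{x_j(1+x_j)}\\
=\prod_{k=1}^n\frac{\Gamma(s_k)\,\Gamma(1-s_{k-1})}{(b-k+1)\,\Gamma(1+a_k)}. \label{integral}
\end{multline}
\end{theorem}

The first product in the integrand is the modulus of the one in the constant-term identity of \citet{dyson}. When all the $a_j$ are equal, the substitution $u_j=1/(1+x_j)$ reduces Eqn.~\ref{integral} to a two-parameter case of Selberg's integral, and this case suffices for Theorem~\ref{thm:sample}. For unequal $a_j$ the value depends on their order. Theorem~\ref{thm:integral} is proved in Appendix 1, and Theorems~\ref{thm:sample} and~\ref{thm:general} are deduced in Appendix 2.

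\section{Consequences of the Exact Distribution}

The corollaries in this section and the next are proved in Appendix 3.

\subsection{Confidence limits}

For real $x$ and $0<p<1$, let $Q_p(x)$ be the $p$-quantile of $(x-W)/S$. This involves no unknown parameter.

\begin{corollary}\label{cor:ci}
In the setting of Theorem~\ref{thm:general}, for every real $\xi$ and every $0<p<1$,
\[
P\bigl(\xi\leq Q_p(D/K)\bigr)=p .
\]
\end{corollary}

For a complete sample, $[Q_{0.025}(\xihat),\,Q_{0.975}(\xihat)]$ is thus a finite interval with coverage exactly 95\% at every GPD, even when $N=3$. It needs no likelihood maximisation and no restriction such as $\xi>-1/2$. If the quantiles are evaluated by simulation, a single set of draws of $(S,W)$ serves for every data set of the given size.

\subsection{The normal approximation}

\begin{corollary}\label{cor:be}
There is an absolute constant $C$ such that, for complete GPD samples of every size $N\geq3$,
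\[
\sup_{\xi\in\mathbb{R}}\ \sup_{x\in\mathbb{R}}\ \Bigl|P\Bigl(\xihat-\xi\leq x\sqrt{v_N(\xi)}\Bigr)-\Phi(x)\Bigr|\leq\frac{C}{\sqrt N},
\]
where $\Phi$ is the standard normal distribution function.
\end{corollary}

\subsection{The interpolation weights}

Since $f_1/f_2=e^{\xihat}$, Theorem~\ref{thm:sample} gives the exact distribution of the weights in Eqn.~\ref{weights}. In particular, they favour the predictor designed for the wrong sign of $\xi$ precisely when $\xi\xihat<0$. Write $W_\pm=\max(\pm W,0)$.

\begin{corollary}\label{cor:wrong}
For a complete GPD sample of size $N\geq3$ and $\xi>0$,
\[
P(f_1<f_2)\leq\frac{\E\,[(KW_-)^{N-2}]}{((N-2)!)^2\ |\xi|^{N-2}},
\]
and the ratio of the two sides tends to one as $\xi\to\infty$. For $\xi<0$ and $\xi\to-\infty$, the same holds for $P(f_1>f_2)$ with $W_+$ in place of $W_-$. For $N=3$ both bounds equal $2\,\mathrm{arcsinh}(1/2)/|\xi|\approx0.962/|\xi|$.
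\end{corollary}

Although the weights are exponential in $\xihat$, the chance that they point the wrong way decays only as a power of $|\xi|$.

\section{Samples from Other Distributions}

The predictor of \citet{mcrobiePM} is applied to a general sample of size $M$ by keeping only its $N$ largest values. The distribution theory carries over in the same way.

\begin{corollary}\label{cor:doa}
Fix $N\geq3$. Let $\xihat$ be computed from the $N$ largest of $M$ independent observations from a distribution in the max-domain of attraction with index $\xi\in\mathbb{R}$, and be defined arbitrarily if there are ties. As $M\to\infty$, $\xihat$ converges in distribution to the variable $\xi S+W$ of Theorem~\ref{thm:sample}, and $P(\xi\leq Q_p(\xihat))\to p$ for each $0<p<1$.
\end{corollary}

No second-order condition on the tail is needed, and $N$ does not have to be large.

\section{Summary}

The equal-weight elemental estimator has the same scaled distribution in the heavy-tailed and bounded-tail limits. At every GPD in between, its distribution is obtained from that limit by scaling and adding an independent noise which does not depend on the parameters. A weighted version has the same property for all generalised order statistics, and exact confidence limits for $\xi$ follow.

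The interpolated predictor depends on the data through more than $\xihat$, so these results describe its weights but do not determine its exceedance probability. It also remains open which other combinations of elementals admit such a decomposition. Section 3 gives a necessary condition, and the trimmed averages of Section 5 provide further examples.

\section*{Appendix 1: Evaluation of the integral}

Write $\Delta(x)=\prod_{i<j}|x_j-x_i|$. We use two classical identities. The first is Cauchy's determinant,
\[
\Bigl|\det\Bigl[\frac1{x_j-z_l}\Bigr]\Bigr|=\frac{\Delta(x)\Delta(z)}{\prod_{j,l}|x_j-z_l|}.
\]
The second is the integral of \citet{dixon} and \citet{anderson}. For $x_1<\dots<x_n$ and $a_1,\dots,a_n>0$,
\begin{equation}
\int\Delta(c)\prod_{j=1}^n\prod_{k=1}^{n-1}|x_j-c_k|^{a_j-1}\,dc=\frac{\prod_j\Gamma(a_j)}{\Gamma(a_1+\dots+a_n)}\prod_{i<j}(x_j-x_i)^{a_i+a_j-1}, \label{DA}
\end{equation}
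the domain being $x_1<c_1<x_2<\dots<c_{n-1}<x_n$.

Denote the left side of Eqn.~\ref{integral} by $\mathcal{J}_n(b)$. The substitution $u=x/(1+x)$ gives $\mathcal{J}_1(b)=1/(ba_1)$, which is the case $n=1$. For $n\geq2$ put $m=n-1$. We show that
\begin{equation}
\mathcal{J}_n(b)=\frac{\Gamma(s_n)\,\Gamma(1-s_m)}{b\,\Gamma(1+a_n)}\ \mathcal{J}_m(b-1), \label{recursion}
\end{equation}
where $\mathcal{J}_m$ has exponents $a_1,\dots,a_m$. The hypotheses of the theorem pass to $\mathcal{J}_m(b-1)$, so the result then follows by induction.

As in Anderson's proof of Selberg's formula, we introduce interlacing variables and reverse the order of integration. With unequal exponents the integral over $x$ is no longer of the form of Eqn.~\ref{DA}. We write it as a determinant and remove $x_n$ by a column operation, after which the interlacing variables can be integrated out again.

\paragraph{Introducing the interlacing variables.}
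We have
\begin{equation}
\prod_{i\neq j}\Bigl|1-\frac{x_j}{x_i}\Bigr|^{a_i}=\prod_{i<j}(x_j-x_i)^{a_i+a_j}\prod_{j=1}^n x_j^{-ma_j}. \label{dysonprod}
\end{equation}
For $0<c_1<\dots<c_m$ define
\[
\phi(x)=\Bigl(\frac{x}{1+x}\Bigr)^b\prod_{k=1}^m\Bigl|1-\frac{c_k}{x}\Bigr|,\qquad x>0,
\]
and the intervals $I_j=(c_{j-1},c_j)$ for $j=1,\dots,n$, with $c_0=0$ and $c_n=\infty$. Apply Eqn.~\ref{DA} to the right side of Eqn.~\ref{dysonprod}. All integrands are non-negative, so the order of integration may be reversed, giving
\begin{equation}
\mathcal{J}_n(b)=\frac{\Gamma(s_n)}{\prod_{j=1}^n\Gamma(a_j)}\int_{0<c_1<\dots<c_m}\frac{H(c)\,dc}{\prod_k c_k(1+c_k)}, \label{JH}
\end{equation}
where
\begin{equation}
H(c)=\int_{I_1\times\dots\times I_n}\frac{\Delta(x)\Delta(c)\prod_kc_k(1+c_k)}{\prod_jx_j(1+x_j)\prod_{j,k}|x_j-c_k|}\ \prod_{j=1}^n\phi(x_j)^{a_j}\,dx . \label{H}
\end{equation}

\paragraph{Removing $x_n$.}
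Put $z_0=-1$ and $z_k=c_k$ for $1\leq k\leq m$, and let
\[
\omega_l(x)=\frac{d}{dx}\log\Bigl|1-\frac{z_l}{x}\Bigr|=\frac{z_l}{x(x-z_l)},\qquad l=0,\dots,m.
\]
By Cauchy's determinant, the fraction in Eqn.~\ref{H} equals $|\det[\omega_l(x_j)]|$. This determinant does not vanish on the box $I_1\times\dots\times I_n$, and so has constant sign there. Integrating row by row gives
\[
H(c)=|\det \Lambda|,\qquad \Lambda_{jl}=\int_{I_j}\phi(x)^{a_j}\omega_l(x)\,dx\qquad(1\leq j\leq n,\ 0\leq l\leq m).
\]
Each entry converges absolutely. Its integrand is $O(|x-c_k|^{a_j-1})$ near an endpoint $c_k$, is $O(x^{a_1(b-m)-1})$ near zero, where $b>m$, and is $O(x^{-2})$ at infinity.

Now $\phi'/\phi=-b\omega_0+\omega_1+\dots+\omega_m$. The function $\phi$ vanishes at zero and at each $c_k$, and tends to one at infinity. Hence
\[
-b\Lambda_{j0}+\sum_{k=1}^m\Lambda_{jk}=\frac1{a_j}\Bigl[\phi^{a_j}\Bigr]_{c_{j-1}}^{c_j}=
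\begin{cases}0,& j<n,\\ 1/a_n,& j=n.\end{cases}
\]
Replacing column $0$ of $\Lambda$ by this combination multiplies the determinant by $-b$. Expansion along that column then gives
\[
H(c)=\frac1{ba_n}\bigl|\det[\Lambda_{jk}]_{j,k=1}^m\bigr| .
\]
We turn this minor back into an integral over $I_1\times\dots\times I_m$. From here on $x=(x_1,\dots,x_m)$. The determinant $\det[\omega_k(x_j)]_{j,k=1}^m$ again has constant sign, and its modulus is
\[
\frac{\Delta(x)\Delta(c)\prod_kc_k}{\prod_jx_j\prod_{j,k}|x_j-c_k|}.
\]
Substituting in Eqn.~\ref{JH} and reversing the order of integration once more, we obtain
\begin{multline}
\mathcal{J}_n(b)=\frac{\Gamma(s_n)}{b\,\Gamma(1+a_n)\prod_{j=1}^m\Gamma(a_j)}\\
\times\int_{0<x_1<\dots<x_m}\Delta(x)\,R(x)\prod_{j=1}^mx_j^{-1-ma_j}\Bigl(\frac{x_j}{1+x_j}\Bigr)^{ba_j}dx, \label{JR}
\end{multline}
where
\[
R(x)=\int_{x_1<c_1<\dots<x_m<c_m<\infty}\Delta(c)\prod_{j,k=1}^m|x_j-c_k|^{a_j-1}\prod_{k=1}^m\frac{dc_k}{1+c_k}.
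\]

\paragraph{Removing the interlacing variables.}
Put $u_j=1/(1+x_j)$ and $w_k=1/(1+c_k)$. Then
\[
|x_j-c_k|=\frac{|u_j-w_k|}{u_jw_k},\qquad \Delta(c)=\Delta(w)\prod_kw_k^{1-m},\qquad \frac{|dc_k|}{1+c_k}=\frac{|dw_k|}{w_k},
\]
so that
\[
R(x)=\prod_ju_j^{m(1-a_j)}\int_{0<w_m<u_m<\dots<w_1<u_1}\Delta(w)\prod_kw_k^{-s_m}\prod_{j,k}|u_j-w_k|^{a_j-1}\,dw.
\]
This is Eqn.~\ref{DA} for the $m+1$ points $0,u_m,\dots,u_1$, with the positive parameters $1-s_m,a_m,\dots,a_1$, whose sum is one. Thus
\[
R(x)=\Gamma(1-s_m)\prod_j\Gamma(a_j)\,u_j^{m(1-a_j)+a_j-s_m}\ \prod_{i<j}(u_i-u_j)^{a_i+a_j-1}.
\]
Since $u_i-u_j=(x_j-x_i)u_iu_j$, the last product contributes a further power $s_m-a_j+(m-1)(a_j-1)$ of $u_j$. The total power of $u_j$ is $1-a_j$, and
\[
R(x)=\Gamma(1-s_m)\prod_{j=1}^m\Gamma(a_j)(1+x_j)^{a_j-1}\ \prod_{i<j}(x_j-x_i)^{a_i+a_j-1}.
\]
Apart from these gamma functions, the integrand of Eqn.~\ref{JR} is now
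\[
\prod_{i<j}(x_j-x_i)^{a_i+a_j}\prod_{j=1}^mx_j^{-(m-1)a_j}\Bigl(\frac{x_j}{1+x_j}\Bigr)^{(b-1)a_j}\frac1{x_j(1+x_j)} .
\]
By Eqn.~\ref{dysonprod} for $m$ variables, this is the integrand of $\mathcal{J}_m(b-1)$. This proves Eqn.~\ref{recursion}, and hence Theorem~\ref{thm:integral}.

\section*{Appendix 2: Derivation of the sampling distribution}

We first prove Eqn.~\ref{mgf2} when $\xi\neq0$ and $r_1<\dots<r_n$, so that every $q_j>0$. Take $\gamma>0$ with $\gamma r_n<1$ and $n\gamma|\xi|<1$, and set
\[
a_j=\gamma q_j,\qquad s_j=\gamma r_j,\qquad b=\frac1{\gamma|\xi|},\qquad x_j=\frac1{e^{|\xi|G_j}-1}.
\]
The hypotheses of Theorem~\ref{thm:integral} hold. Since $\sum_jE_j=\sum_jq_jG_j$, the density of the $G_j$ on $G_1>\dots>G_n>0$ is $\prod_jr_je^{-q_jG_j}$. Also $e^{-|\xi|G_j}=x_j/(1+x_j)$. The density of the $x_j$ on $0<x_1<\dots<x_n$ is therefore
\begin{equation}
\prod_{j=1}^n\frac{b\,s_j}{x_j(1+x_j)}\Bigl(\frac{x_j}{1+x_j}\Bigr)^{ba_j}.
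\end{equation}

\paragraph{Heavy tails.}
For $\xi>0$ we have $Y_j=1/(\xi x_j)$, and Eqn.~\ref{D} gives
\[
e^{\gamma D}=\prod_{i\neq j}\Bigl|1-\frac{x_j}{x_i}\Bigr|^{a_i}.
\]
By Theorem~\ref{thm:integral},
\[
\E\,e^{\gamma D}=b^ns_1\cdots s_n\,\mathcal{J}_n(b)=\prod_{k=1}^n\frac{b}{b-k+1}\cdot\frac{\Gamma(1+s_k)\Gamma(1-s_{k-1})}{\Gamma(1+a_k)}.
\]
The factor with $k=1$ equals one, and the others give Eqn.~\ref{mgf2}.

\paragraph{Bounded tails.}
For $\xi<0$ we have $Y_j=1/(|\xi|(1+x_j))$, so that
\[
e^{\gamma D}=\prod_{i\neq j}\Bigl|1-\frac{1+x_j}{1+x_i}\Bigr|^{a_i}=\prod_{i\neq j}\Bigl|1-\frac{x_j}{x_i}\Bigr|^{a_i}\ \prod_{j}\Bigl(\frac{x_j}{1+x_j}\Bigr)^{(n-1)a_j}.
\]
Thus $\E\,e^{\gamma D}=b^ns_1\cdots s_n\,\mathcal{J}_n(b+n-1)$. The gamma functions are unchanged. The rational factor becomes $\prod_{k=1}^{n-1}b/(b+k)=\prod_{k=1}^{n-1}(1-k\gamma\xi)^{-1}$, and we again obtain Eqn.~\ref{mgf2}.

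\paragraph{General rates, and $\xi=0$.}
Use the spacings $A_k=G_k-G_{k+1}$ as variables of integration, so that
\begin{equation}
\E\,e^{\gamma D}=\int_{(0,\infty)^n}e^{\gamma D}\prod_{k=1}^nr_ke^{-r_kA_k}\,dA. \label{holo}
\end{equation}
For fixed $A$ and $\xi$, the $Y_j$ do not depend on $r$, and $D$ is linear in $r$. For $1\leq i<j\leq N$ we have $Y_i-Y_j=\int_{G_j}^{G_i}e^{\xi g}dg$ and $A_i\leq G_i-G_j\leq G_1$. Hence
\[
|\log(Y_i-Y_j)|\leq(1+|\xi|)\sum_kA_k+\sum_k|\log A_k|.
\]
Fix $0<\delta<\rho$ and $\xi_0>0$, and let $\Omega$ be the convex set of complex vectors $r$ with $\mathrm{Re}\,r_k>\delta$ and $|r_k|<\rho$ for all $k$. The last bound shows that there is a $\gamma_0>0$ such that, for $r\in\Omega$, complex $|\gamma|<\gamma_0$ and real $|\xi|\leq\xi_0$, the modulus of the integrand in Eqn.~\ref{holo} is at most the integrable function
\[
\rho^n\prod_k\max(A_k,1/A_k)^{1/2}\,e^{-\delta A_k/2}.
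\]
The integral is therefore holomorphic in $(\gamma,r)$ and continuous in $\xi$. The same is true of the right side of Eqn.~\ref{mgf2}, once $\gamma_0$ is reduced so that $2\gamma_0\rho<1$ and $n\gamma_0\xi_0<1$.

For $\xi\neq0$ the two sides agree on the real open set $0<\gamma<\gamma_0$, $\delta<r_1<\dots<r_n<\rho$. By the identity theorem they agree for all $|\gamma|<\gamma_0$ and $r\in\Omega$. Continuity gives the case $\xi=0$. As $\delta$, $\rho$ and $\xi_0$ were arbitrary, Eqn.~\ref{mgf2} is proved.

\paragraph{Identifying the factors.}
Apply Eqn.~\ref{mgf2} with $n=2$, $\xi=0$ and rates $(r_k,r_{k+1})$. In that case
\[
D=r_{k+1}\log Z-q_{k+1}\log(1+Z),\qquad Z=\frac{Y_1-Y_2}{Y_2}=\frac{r_{k+1}E_1}{r_kE_2}.
\]
Since $\log(E_1/E_2)$ is standard logistic, this $D$ is distributed as $W_k$. The $k$-th ratio of gamma functions in Eqn.~\ref{mgf2} is thus $\E\,e^{\gamma W_k}$, whilst $(1-k\gamma\xi)^{-1}=\E\,e^{\gamma k\xi E_k}$. A moment generating function near zero determines the distribution, so Eqn.~\ref{main2} follows. The mean and cumulants follow from
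\[
\log\Gamma(1+z)=\Gamma'(1)z+\sum_{p\geq2}\frac{\zeta(p)(-z)^p}{p},
\]
the linear terms cancelling because $r_{k+1}-r_k-q_{k+1}=0$. This proves Theorem~\ref{thm:general}.

For a complete sample $r_k=k$, and the gamma functions in Eqn.~\ref{mgf2} regroup as
\[
\frac{\Gamma(1+n\gamma)}{\Gamma(1+\gamma)^n}\prod_{k=1}^{n-1}\Gamma(1+k\gamma)\Gamma(1-k\gamma).
\]
The reflection formula gives $\Gamma(1+k\gamma)\Gamma(1-k\gamma)=\pi k\gamma/\sin\pi k\gamma=\E\,e^{\gamma kL_k}$. Gauss's multiplication formula gives
\[
\frac{\Gamma(1+n\gamma)}{\Gamma(1+\gamma)^n}=n^{n\gamma}\prod_{k=1}^{n-1}\frac{\Gamma(\gamma+k/n)}{\Gamma(k/n)\Gamma(1+\gamma)}=n^{n\gamma}\prod_{k=1}^{n-1}\E\,B_k^\gamma .
\]
This proves Theorem~\ref{thm:sample}. Finally, Eqn.~\ref{cumulants} with $p=2$ gives
\begin{equation}
\mathrm{Var}\,D=\frac{(n-1)n(2n-1)}{6}\,\xi^2+\frac{\pi^2(n^3-n)}{9}, \label{varD}
\end{equation}
and division by $K^2$ gives Eqn.~\ref{var}.

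\section*{Appendix 3: Derivation of the corollaries}

\paragraph{Corollary~\ref{cor:ci}.}
In Eqn.~\ref{Wk}, the derivative of $W_k$ with respect to $L_k$ lies between $r_k$ and $r_{k+1}$. Each $W_k$, and hence $W$, therefore has a positive density on the whole line. Since $S>0$, the function $\Psi(x,\xi)=P(\xi S+W\leq x)$ is continuous, and it decreases strictly from one to zero as $\xi$ increases. The distribution function of $(x-W)/S$, evaluated at $\xi$, is $1-\Psi(x,\xi)$. Thus $\xi\leq Q_p(x)$ if and only if $\Psi(x,\xi)\geq1-p$. By Eqn.~\ref{main2}, $\Psi(D/K,\xi)$ is uniform on $(0,1)$ at the true $\xi$, and the result follows.

\paragraph{Corollary~\ref{cor:be}.}
The variable $K(\xihat-\xi)$ is distributed as the sum of the independent centred variables $V_k=k\xi(E_k-1)+W_k$, whose cumulants are the individual terms of Eqn.~\ref{cumulants} with $r_k=k$. The second and fourth cumulants give $\E V_k^4\leq C_1k^4(1+\xi^2)^2$, and hence
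\[
\sum_k\E|V_k|^3\leq C_2\,n^4(1+\xi^2)^{3/2}.
\]
By Eqn.~\ref{varD}, $\sum_k\E V_k^2\geq C_3\,n^3(1+\xi^2)$. The $C_i$ are positive absolute constants. The Berry--Esseen theorem for independent summands \citep[Section XVI.5]{feller} bounds the error of the normal approximation by an absolute constant times $\sum\E|V_k|^3/(\sum\E V_k^2)^{3/2}$. This is $O(n^{-1/2})$ uniformly in $\xi$.

\paragraph{Corollary~\ref{cor:wrong}.}
Put $m=N-2$. The set $\{e\in[0,\infty)^m:\sum_kke_k\leq y\}$ has volume $y^m/(m!)^2$. The joint density of $E_1,\dots,E_m$ is at most one, and tends to one at the origin. Hence $P(KS\leq y)\leq y^m/(m!)^2$, with asymptotic equality as $y\downarrow0$. For $\xi>0$ we have $P(\xihat<0)=P(KS<KW_-/\xi)$. Conditioning on $W$ gives the bound, and dominated convergence gives the limit. The case $\xi<0$ is the same with $W_+$.

For $N=3$, Eqn.~\ref{Wk} gives $e^W=4U^2/(1-U^2)$, where $U=e^{L_1}/(1+e^{L_1})$ is uniform. Thus $P(W\leq w)=(1+4e^{-w})^{-1/2}$. As $\E W=0$,
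\[
\E W_+=\E W_-=\int_{-\infty}^0(1+4e^{-w})^{-1/2}dw=2\,\mathrm{arcsinh}(1/2).
\]

\paragraph{Corollary~\ref{cor:doa}.}
After a common affine normalisation, the $N$ largest observations converge jointly in distribution to $(T_j^{-\xi}-1)/\xi$, $j=1,\dots,N$, where the $T_j$ are the arrival times of a unit Poisson process \citep[Section 2.1]{dehaan}. The variables $\log(T_{j+1}/T_j)$ are independent exponentials with rates $j$. The limiting excesses therefore satisfy Eqn.~\ref{model} with $r_j=j$, up to a common factor. The estimator is location- and scale-invariant, and is continuous wherever the $N$ points are distinct. The continuous mapping theorem and Theorem~\ref{thm:sample} give the first claim. Since $\Psi(\cdot,\xi)$ is continuous, $\Psi(\xihat,\xi)$ converges in distribution to a uniform variable, which gives the second.

\begin{thebibliography}{99}

\bibitem[{Anderson(1991)}]{anderson}
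Anderson, G.~W., 1991. A short proof of Selberg's generalized beta formula. Forum Math. 3, 415--417.

\bibitem[{Arendarczyk et~al.(2023)}]{arendarczyk}
Arendarczyk, M., Kozubowski, T.~J., Panorska, A.~K., 2023. A computational approach to confidence intervals and testing for generalized Pareto index using the Greenwood statistic. REVSTAT 21, 367--388.

\bibitem[{de~Haan and Ferreira(2006)}]{dehaan}
de~Haan, L., Ferreira, A., 2006. Extreme Value Theory: An Introduction. Springer, New York.

\bibitem[{Dixon(1905)}]{dixon}
Dixon, A.~L., 1905. Generalization of Legendre's formula $KE'-(K-E)K'=\frac12\pi$. Proc. London Math. Soc. (2) 3, 206--224.

\bibitem[{Dyson(1962)}]{dyson}
Dyson, F.~J., 1962. Statistical theory of the energy levels of complex systems. I. J. Math. Phys. 3, 140--156.

\bibitem[{Feller(1971)}]{feller}
Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol.~II, 2nd Edition. Wiley, New York.

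\bibitem[{Forrester and Warnaar(2008)}]{forrester}
Forrester, P.~J., Warnaar, S.~O., 2008. The importance of the Selberg integral. Bull. Amer. Math. Soc. 45, 489--534.

\bibitem[{Hill(1975)}]{hill}
Hill, B.~M., 1975. A simple general approach to inference about the tail of a distribution. Ann. Statist. 3, 1163--1174.

\bibitem[{Kamps(1995)}]{kamps}
Kamps, U., 1995. A concept of generalized order statistics. J. Statist. Plann. Inference 48, 1--23.

\bibitem[{Lu and Richards(1993)}]{lurichards}
Lu, I.-L., Richards, D., 1993. Random discriminants. Ann. Statist. 21, 1982--2000.

\bibitem[{McRobie(2013a)}]{mcrobieGPD}
McRobie, F.~A., 2013a. Elemental unbiased estimators for the Generalized Pareto tail. arXiv:1304.3918.

\bibitem[{McRobie(2013b)}]{mcrobiePM}
McRobie, F.~A., 2013b. Probability-matching predictors for extreme extremes. arXiv:1307.7682.

\bibitem[{Oorschot et~al.(2023)}]{oorschot}
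Oorschot, J., Segers, J., Zhou, C., 2023. Tail inference using extreme U-statistics. Electron. J. Stat. 17, 1113--1159.

\bibitem[{R\'enyi(1953)}]{renyi}
R\'enyi, A., 1953. On the theory of order statistics. Acta Math. Acad. Sci. Hungar. 4, 191--231.

\bibitem[{Selberg(1944)}]{selberg}
Selberg, A., 1944. Bemerkninger om et multipelt integral. Norsk Mat. Tidsskr. 26, 71--78.

\bibitem[{Smith(1987)}]{smith}
Smith, R.~L., 1987. Estimating tails of probability distributions. Ann. Statist. 15, 1174--1207.

\end{thebibliography}

\end{document}
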